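# Polynomial Time Forces Polynomially More Errors for CDNF, Assuming Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Goldman, Hancock and Matar asked how few equivalence queries, or on-line mistakes, a learner needs when it may make polynomially many membership queries. For nearly every class they settled, a polynomial time learner does as well as one with unlimited time. We show that for a standard, efficiently learnable class the two differ by a polynomial factor, assuming the non-uniform Exponential Time Hypothesis (ETH).

The class is CDNF: the functions of at most $S$ variables that have both an $S$-term DNF and an $S$-clause CNF. Bshouty's polynomial time algorithm learns it with $O(S^2)$ equivalence queries. We prove unconditionally that, with unlimited time, $2S+1$ equivalence queries and polynomially many membership queries suffice. Under non-uniform ETH, no polynomial time learner achieves $O(S^{4/3-\epsilon})$ equivalence queries for any $\epsilon>0$, even if it is randomized and its hypotheses are arbitrary circuits.

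When the learner is given a monotone basis of size $S$ and the CNF may have $S^2$ clauses, we determine both exponents. With unlimited time the answer is $\Theta(S)$. In polynomial time, under the same assumption, the exponent 2 of Bshouty's algorithm is optimal.

## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner identifies an unknown function by asking for its values (membership queries) and by proposing hypotheses, to which a teacher replies with counterexamples (equivalence queries). Each counterexample corresponds to a prediction mistake in the on-line model [Lit88]. Bshouty, Goldman, Hancock and Matar [BGHM93] proposed to treat polynomially many membership queries as free and to minimize the number of counterexamples.

They observed that their polynomial time algorithms usually match lower bounds that hold for learners with unlimited time. The one exception, Horn sentences, left room for a logarithmic factor. They also asked for tight bounds for other efficiently learnable classes. This raises a basic question. Once a natural class is efficiently learnable, can a limit on computation force substantially more mistakes?

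We show that it can, assuming non-uniform ETH. Our examples are the two central learning problems of Bshouty's monotone theory [Bsh95]: learning CDNF, a class that contains decision trees, and learning a DNF formula from a known monotone basis. Table 1 lists the results.

| Class | Previous upper bound, polynomial time | Upper bound, unlimited time | Lower bound, unlimited time | Impossible in polynomial time* |
|---|---|---|---|---|
| $\mathrm{CDNF}_S$ | $O(S^2)$ [Bsh95] | $2S+1$ | $\Omega(S/\log^2 S)$ | $O(S^{4/3-\epsilon})$ |
| $\mathrm{Basis}_S$ | $O(S^2)$ [Bsh95] | $S+1$ | $\Omega(S)$ | $O(S^{2-\epsilon})$ |

\*For every $\epsilon>0$, assuming non-uniform ETH. This also holds for randomized learners running in time $2^{O((\log S)^\gamma)}$, for any $\gamma<3/2$.

**Table 1:** *Numbers of equivalence queries, with circuits as hypotheses. The unlimited time columns concern deterministic learners that make polynomially many membership queries. The classes are defined in Section 3.*

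Size here counts terms and clauses, not literals, and our hard targets have nearly $S$ variables. In that range the generalized halving algorithm of [BGHM93], applied to $S$-term DNF, gives only $O(S^2/\log S)$ equivalence queries. The separation therefore needs a new upper bound as well as a new lower bound.

Other gaps between efficient and inefficient learners are known. Blum [Blu94] and Servedio [Ser00] obtained them for specially constructed classes under cryptographic assumptions. Daniely, Linial and Shalev-Shwartz [DLS13] obtained one for halfspaces over sparse vectors, without membership queries, under an average-case assumption. Angluin and Kharitonov [AK95] used signatures to make membership queries useless. Our lower bounds concern standard classes that are efficiently learnable. They allow membership queries and arbitrary circuits, and they rest on a worst-case assumption.

The proofs build on three earlier ideas.

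- The upper bound runs Bshouty's procedure [Bsh95] on the target and its complement at once, and queries the points where the two runs disagree. For monotone targets, comparing two such approximations goes back to Bioch and Ibaraki [BI95] and to Bshouty et al. [BCG+96].
- The source of hardness is the subexponential reduction from 3SAT to monotone dualization of Kobayashi, Kurita and Wasa [KKW26]. We need a version that leaves exactly one point undetermined. We prove that version in full, but claim no novelty for the reduction itself.
- We turn a learner into a circuit by hard-wiring the teacher's earlier answers, as in the student–teacher argument of Krajíček, Pudlák and Takeuti [KPT91].

Hardness of dualization does not by itself give a superlinear bound, since a monotone target can be learned with one counterexample per term [Ang88]. The main new step is a way to make many independent monotone functions share their terms and clauses. Using the affine plane, we place $p^4$ of them in a single function whose DNF and CNF are only about $p^3$ times as large as those of one of them.

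Section 2 gives further motivation, and Section 3 the definitions. Section 4 treats learners with unlimited time. Section 5 develops the lower bound technique. Sections 6 and 7 apply it to the two classes, and Section 8 lists what remains open.

## 2 Motivation

A learner can draw on supervision, experiments and computation. The results of [BGHM93] describe how far experiments can replace supervision. Our results concern how far computation can do so.

The distinction matters because an informative experiment may be hard to find. In our lower bounds, each mistake could have been avoided by a single membership query. The learner could even recognize that query if it were shown it. The teacher is useful only because it saves the learner a search.

The upper bound has a separate motivation. Bshouty's CDNF algorithm has been used in verification, where answering an equivalence query involves model checking [CCF+10]. Our algorithm needs nothing beyond polynomial time except a satisfiability solver. With such a solver, the worst-case number of equivalence queries falls from the product of the two formula sizes to their sum.

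## 3 Definitions

The target is a function $f:\{0,1\}^n\to\{0,1\}$. A point $z$ is *positive* if $f(z)=1$ and *negative* otherwise. We identify a term with the subcube of points satisfying it. A $t$-clause CNF for $f$ is the same as a $t$-term DNF for $\neg f$. We write $[x,z]$ for the smallest subcube containing $x$ and $z$.

A set $A\subseteq\{0,1\}^n$ is a *monotone basis* for $f$ if, for every negative $z$, there is an $a\in A$ such that all of $[a,z]$ is negative. This restates the definition in [Bsh95]. We study two classes.

**$\mathrm{CDNF}_S$.** The target has $n\le S$ variables, a DNF with at most $S$ terms, and a CNF with at most $S$ clauses.

**$\mathrm{Basis}_S$.** The target has $n\le S$ variables, a DNF with at most $S$ terms, and a CNF with at most $S^2$ clauses. The learner is given a monotone basis with at most $S$ elements.

The learner is told $n$ and $S$. The query $\mathrm{MQ}(z)$ returns $f(z)$. The query $\mathrm{Equiv}(h)$, where $h$ is a Boolean circuit, returns "yes" if $h\equiv f$. Otherwise it returns a point, chosen by the teacher, on which $h$ and $f$ differ. Writing $h$ counts toward the running time.

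A randomized learner *uses $E$ equivalence queries and time $\tau$* if, for every target and every teacher, it receives "yes" within these bounds with probability at least $1/2$.

A monotone function has *size at most $N$* if it has at most $N$ minimal positive points and at most $N$ maximal negative points. If such a function $\varphi$ is not constant then, repeating terms as needed, we can write

$$\varphi=P^1\vee\dots\vee P^N,\qquad \neg\varphi=Q^1\vee\dots\vee Q^N. \tag{1}$$

Here each term $P^k$ contains only unnegated variables, and each term $Q^k$ only negated ones. Thus the all-ones input satisfies every $P^k$, and the all-zeros input satisfies every $Q^k$.

Our assumption is the circuit form of the hypothesis of Impagliazzo and Paturi [IP01].

**Non-uniform ETH.** There is a $\delta>0$ such that satisfiability of 3CNF formulas on $v$ variables is not decided by any circuit family of size $O(2^{\delta v})$.

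A 3CNF formula is a set of clauses, each with one to three literals. Logarithms are to base 2.

## 4 Learning With Unlimited Time

### 4.1 Upper Bound

The algorithm keeps a set $A_1$ of positive points and a set $A_0$ of negative points, which we call *anchors*. Each anchor $x$ has a list $B_x$ of points whose label is opposite to that of $x$. We say that $x$ *claims* $z$ if $[x,z]$ contains no point of $B_x$. A *conflict* is a point claimed both by a positive anchor and by a negative anchor.

The algorithm, shown in Figure 1, removes all conflicts by membership queries before it consults the teacher.

```
Resolve-Conflicts

Set A0 and A1 to the empty set.
   (If a basis is given, query its elements and put the negative ones in A0.)
Every new anchor starts with an empty list.
Repeat
   While some z is claimed by an anchor in A0 and by an anchor in A1
      Ask MQ(z), and let x be the one of these two anchors with f(x) ≠ f(z).
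      While flipping some bit of z on which z and x differ preserves f(z)
         Flip that bit.
      Add z to B_x.
   Let h(z) = 1 if and only if some anchor in A1 claims z.
   Ask Equiv(h). If the answer is "yes", halt.
   Otherwise add the counterexample to A1 if it is positive,
      and to A0 if it is negative.
```

**Figure 1:** *An algorithm that receives at most one counterexample for each term and each clause.*

**Theorem 1.** *Let $f$ have an $s$-term DNF and a $t$-clause CNF, with $s,t\ge1$. Then* Resolve-Conflicts *identifies $f$ with at most $s+t+1$ equivalence queries and $O(n^2st)$ membership queries. Given a monotone basis of size $d$, it uses at most $s+1$ equivalence queries and $O(n^2s(t+d))$ membership queries. It runs in polynomial time with an NP oracle.*

**Proof:** Fix an $s$-term DNF for $f$ and a $t$-term DNF for $\neg f$. If an anchor $x$ and a point $z$ satisfy a common term of either formula, then $f$ is constant on $[x,z]$, so $x$ claims $z$.

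A positive counterexample is claimed by no positive anchor. It therefore satisfies a term of $f$ that contains no earlier anchor. This happens at most $s$ times.

A negative counterexample is claimed by a positive anchor. There are no conflicts when an equivalence query is made, so no negative anchor claims it. It therefore satisfies a term of $\neg f$ that contains no earlier anchor. This happens at most $t$ times. If a basis is given, every negative point is always claimed by some basis element, so there are no negative counterexamples.

Now consider a point $w$ added to $B_x$. It lies in $[x,z]$ for a point $z$ that $x$ claimed, so it was not already in $B_x$. Let $T$ be a term, from one of the two fixed formulas, that contains $w$. Then $w$ agrees with $x$ on every variable that $T$ does not mention, since otherwise another flip would have been possible. So $x$ and $T$ determine $w$.

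It follows that $|B_x|\le t$ for positive $x$, and $|B_x|\le s$ for negative $x$. The total number of additions is at most $2st$, or $st+ds$ when a basis is given. Each addition costs $O(n^2)$ membership queries.

Finding a conflict is an NP search problem, and all other steps take polynomial time. □

In particular, if P = NP then both classes are learnable in polynomial time with $O(S)$ equivalence queries. An unconditional superlinear lower bound would therefore prove P ≠ NP.

### 4.2 Lower Bound

A standard adversary argument, of the kind used in [BGHM93], shows that Theorem 1 is nearly optimal.

**Theorem 2.** *A deterministic learner that makes polynomially many membership queries needs $\Omega(S/\log^2S)$ equivalence queries for $\mathrm{CDNF}_S$ and $\Omega(S)$ for $\mathrm{Basis}_S$, whatever its running time.*

**Proof:** Let $\lambda=\lceil\log^2S\rceil$ and $k=2^r$. For each $i\in\{0,1\}^r$ choose a string $\sigma_i\in\{0,1\}^\lambda$, and let $f(i,x)=1$ exactly when $x=\sigma_i$. This function has a $k$-term DNF and a $k\lambda$-clause CNF.

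The $2k$ points $(i,0^\lambda)$ and $(i,1^\lambda)$ form a monotone basis. Indeed, if $x\neq\sigma_i$, then one of $[0^\lambda,x]$ and $[1^\lambda,x]$ omits $\sigma_i$. Take $k$ to be the largest power of two that is at most $S/\lambda$ for the first class, or at most $S/2$ for the second.

Let $g$ be the indicator function of the positive points revealed so far. The adversary answers membership queries according to $g$. If a hypothesis differs from $g$, it returns a point where they differ. If the hypothesis equals $g$, it picks an $i$ whose string is still undecided, chooses $\sigma_i$ so that $(i,\sigma_i)$ has not yet been labelled, and returns that point.

These answers are consistent with some target as long as fewer than $2^\lambda$ queries have been made. Since $2^\lambda$ is superpolynomial, the learner receives at least $k$ counterexamples when $S$ is large. □

## 5 A Lower Bound Technique for Polynomial Time

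Let $U_\ell$ be the set of 3CNF formulas on $\ell$ variables that have exactly one satisfying assignment. A circuit *solves* $\psi\in U_\ell$ if it outputs that assignment on input $\psi$.

**Lemma 1.** *Assume non-uniform ETH, and let $0<\eta<1$. No circuit family of size $2^{O(\ell^{1-\eta})}$ solves every formula of $U_\ell$ for all large $\ell$.*

**Proof:** We use the isolation lemma of Valiant and Vazirani [VV86] in the following form. Suppose that $Y\subseteq\{0,1\}^v$ satisfies $2^{k-2}\le|Y|\le2^{k-1}$, and that $H:\{0,1\}^v\to\{0,1\}^k$ is drawn from a pairwise independent family. Then, with probability at least $1/8$, exactly one $y\in Y$ has $H(y)=0$.

Affine maps over $\mathbb F_2$ with a random Toeplitz matrix and a random shift are pairwise independent [MNT93]. By fast polynomial multiplication [CK91], they have circuits of size $O(v\log^2v)$ for $k\le v+1$.

Given a 3CNF formula on $v$ variables, choose $k\in\{2,\dots,v+1\}$ and $H$ at random. Add clauses expressing $H(y)=0$, with one new variable for each gate. The values of the new variables are determined by $y$. If the original formula is satisfiable, then with probability at least $1/(8v)$ the result lies in $U_\ell$, where $\ell=O(v\log^2v)$.

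Apply the supposed circuit and check its output. This is a test for satisfiability with one-sided error. There are $2^{O(v^3)}$ inputs, so after $O(v^4)$ repetitions some fixed choice of the random bits is correct on all of them. We obtain circuits of size $2^{o(v)}$ for 3SAT, a contradiction. □

### 5.1 Hiding One Bit in a Monotone Function

The next lemma is the version of the hardness of dualization [KKW26] that we need.

**Lemma 2.** *For each $\ell$ there are integers $m,N$ with $\ell\le m\le N=2^{O(\ell^{2/3}\log\ell)}$ and the following property. Every $\psi\in U_\ell$ determines two non-constant monotone functions $\varphi^0_\psi$ and $\varphi^1_\psi$ on $m$ variables such that:*

1. *both have size at most $N$;*
2. *given $\psi$, both can be evaluated in time polynomial in $m$;*
3. *they differ at exactly one point, where $\varphi^\beta_\psi$ has value $\beta$, and the satisfying assignment of $\psi$ can be read off from that point.*

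**Proof:** Let $\kappa=\lceil\ell^{1/3}\rceil$ and $b=\lceil3\log(2\ell+1)\rceil$, and let $\mathbb F$ be the field with $2^b$ elements. Assign a distinct element of $\mathbb F$ to each possible clause. Divide the $\ell$ variables into $k=\lceil\ell/(\kappa b)\rceil$ nonempty groups of at most $\kappa b$ variables each.

A *piece* is a group together with an assignment to its variables. Our functions have one variable for each piece, so $\ell\le m\le\ell\,2^{\kappa b}$. We view an input as a set $T$ of pieces. Call $T$ *crowded* if it contains two pieces from the same group. A piece *satisfies* a clause if it makes one of the clause's literals true.

Pad the assignment of a piece $\sigma$ with zeros to $\kappa b$ bits, and read it as a polynomial over $\mathbb F$ of degree less than $\kappa$. For a clause $C$, let $h_C(\sigma)$ be the value of this polynomial at the element assigned to $C$. Two distinct pieces from the same group have the same value of $h_C$ for at most $\kappa-1$ clauses $C$.

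For each clause $C$ of $\psi$ and each $w\in\mathbb F^k$, define the *$C$-container*

$$K(C,w)=\{\sigma:\ \sigma\text{ does not satisfy }C,\text{ and }h_C(\sigma)=w_j\text{ where }j\text{ is the group of }\sigma\}.$$

A set $T$ is contained in no $C$-container if and only if

$(*)$ some piece of $T$ satisfies $C$, or two pieces of $T$ from the same group have different values of $h_C$.

Let $\varphi^1_\psi(T)=1$ if $(*)$ holds for every clause of $\psi$. Let $\varphi^0_\psi(T)=1$ if, in addition, $T$ is crowded. Both functions are monotone. Both are 0 on the empty set and 1 on the set of all pieces. Property 2 is immediate from the definition.

The functions can differ only on an uncrowded set $T$, which is a partial assignment. They differ there exactly when this partial assignment satisfies every clause. It cannot then omit a group, because $\psi$ has only one solution. So the only point of difference is the set $T^*$ of pieces of that solution. This proves property 3.

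It remains to bound the sizes. A maximal negative point of either function is a container or is $T^*$. There are at most $2^{b(k+1)}+1=2^{O(\ell^{2/3})}$ such sets.

Suppose next that $\varphi^0_\psi(T)=1$, and choose two pieces of $T$ from the same group. This pair already establishes $(*)$ for all but at most $\kappa-1$ clauses. For each remaining clause, add the one or two pieces of $T$ that establish $(*)$. The result is a positive subset of $T$ with at most $2\kappa$ pieces.

Hence $\varphi^0_\psi$ has at most $(m+1)^{2\kappa}=2^{O(\ell^{2/3}\log\ell)}$ minimal positive points. The only other possible minimal positive point of $\varphi^1_\psi$ is $T^*$. This proves property 1. □

### 5.2 From Hidden Bits to Counterexamples

A *packing* with parameters $(M,m,N)$ into one of our classes consists of:

- $M$ pairwise disjoint $m$-dimensional subcubes of $\{0,1\}^n$, called *cells*;
- a fixed Boolean function on the points outside the cells.

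We require that, whenever non-constant monotone functions of size at most $N$ are placed on the cells, the resulting function belongs to the class. For $\mathrm{Basis}_S$, one fixed basis must serve for all these choices. We also require that a point's cell, or its fixed value if it lies in no cell, can be computed in time polynomial in $S$.

**Lemma 3.** *Let $m$ and $N$ be as in Lemma 2. Suppose that $\mathrm{CDNF}_S$ or $\mathrm{Basis}_S$ has a packing with parameters $(M,m,N)$, and has a learner that uses $E\le M/8$ equivalence queries and time $\tau$. Then a circuit of size $(\tau SM)^{O(1)}$ solves every formula in $U_\ell$.*

**Proof:** Let $\mu$ be any distribution on $U_\ell$. We first construct a circuit that solves a formula drawn from $\mu$ with probability at least $1/4$.

For each cell $c=1,\dots,M$, independently draw $\psi_c$ from $\mu$ and a uniform bit $\beta_c$. Place $\varphi^{\beta_c}_{\psi_c}$ on cell $c$. Let $z_c$ be the point of that cell given by property 3 of Lemma 2. Then $f(z_c)=\beta_c$, and no other value of $f$ depends on $\beta_c$.

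The teacher *inspects* each cell at most once, in increasing order. Given a hypothesis $h$, it takes the next uninspected cell $c$ and compares $h(z_c)$ with $\beta_c$. If they differ, it returns $z_c$. Otherwise it proceeds to the next cell. When no uninspected cells remain, it gives any correct answer.

Cut off the run if the learner exceeds time $\tau$ or attempts more than $E$ equivalence queries. All events below refer to this truncated run. The learner receives "yes" only after all cells have been inspected. So each cell is inspected with probability at least $1/2$.

Let $F_c$ be the event that cell $c$ is inspected and that no earlier membership query was made on $z_c$. Changing $\beta_c$ does not affect the run until $z_c$ is queried or cell $c$ is inspected. So neither $F_c$, nor the value $h(z_c)$ examined when $F_c$ occurs, depends on $\beta_c$. Conditioned on $F_c$, the inspection of cell $c$ therefore produces a counterexample with probability $1/2$. It follows that

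$$\frac12\sum_{c=1}^M\Pr[F_c]\le E\le \frac M8 .$$

Choose $c$ with $\Pr[F_c]\le1/4$. With probability at least $1/4$, the learner queries $z_c$ before cell $c$ is inspected. By averaging, we can fix the learner's coins, all the bits $\beta_{c'}$, and all the formulas $\psi_{c'}$ with $c'\ne c$, so that this probability remains at least $1/4$ over the choice of $\psi_c$.

Hard-wire these choices into a circuit, together with the points $z_{c'}$ for $c'\ne c$ and the basis, if there is one. On input $\psi_c$, the circuit simulates the run until it ends or cell $c$ is about to be inspected.

- Membership queries are answered using property 2 of Lemma 2.
- Equivalence queries are answered by evaluating the hypothesis on hard-wired points.
- A query on $z_c$ is recognized because it lies in cell $c$ and $\varphi^0_{\psi_c}$ and $\varphi^1_{\psi_c}$ differ on it. The circuit then outputs the solution of $\psi_c$.

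Since $\ell\le m\le n\le S$, this circuit has size $(\tau SM)^{O(1)}$.

Now apply the construction repeatedly, each time taking $\mu$ to be uniform on the formulas that no previous circuit solves. Each round removes at least a quarter of them. Since $|U_\ell|=2^{O(\ell^3)}$, none remain after $O(\ell^3)$ rounds. The final circuit runs all these circuits and selects an output that satisfies its input. □

Thus a lower bound follows from any packing with many more than $S$ cells.

## 6 Functions With a Known Monotone Basis

The all-ones input satisfies every term $P^k$ in (1). So terms from several cells can be joined into one long term, provided that in each of these cells the variables of the others are set to 1. This gives a packing with nearly $S^2$ cells.

**Lemma 4.** *Let $m\le N$, $r\ge1$ and $p=2^r$. There is a packing with parameters $(p^2,m,N)$ into $\mathrm{Basis}_S$, where $S=4rNp$.*

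**Proof:** An input has three parts:

- an $r$-bit *column address* $j$;
- $r$ pairs of *row bits*;
- a block $X_{j'}$ of $m$ variables for each $j'\in\{0,1\}^r$.

If every pair of row bits is 01 or 10, the pairs encode a row $i\in\{0,1\}^r$. Given functions $\varphi_{ij}$, define $f$ by the first rule that applies.

1. If some block $X_{j'}$ with $j'\neq j$ contains a 0, then $f=1$.
2. If some pair of row bits is 11, then $f=1$.
3. If some pair of row bits is 00, then $f=0$.
4. Otherwise $f=\varphi_{ij}(X_j)$.

The inputs that reach rule 4 form $p^2$ disjoint cells. Write $P^k_{ij}$ and $Q^k_{ij}$ for the terms of $\varphi_{ij}$ in (1).

*The DNF.* Rule 1 is expressed by $pmr$ terms. Each says that one variable of a block $X_{j'}$ is 0 and that one bit of $j$ differs from the corresponding bit of $j'$. Rule 2 is expressed by $r$ terms.

For each row $i$, let $R_i$ be the conjunction of the $r$ row bits that equal 1 in the encoding of $i$. For each $k\le N$, take the term

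$$R_i\wedge\bigwedge_{j'}P^k_{ij'}(X_{j'}).$$

An input satisfying this term either falls under rule 1 or 2, or lies in cell $(i,j)$ and satisfies $P^k_{ij}$. So the term implies $f$. Conversely, a positive point of cell $(i,j)$ satisfies some $P^k_{ij}$. Its other blocks are all ones, so it satisfies the whole term. The DNF has at most $pmr+r+pN\le S$ terms.

*The CNF.* Let $D_j$ be the subcube on which the column address is $j$ and every block other than $X_j$ is all ones. Every negative point lies in some $D_j$.

Within $D_j$, the points governed by rule 3 are covered by $r2^{r-1}$ terms. Each sets both bits of one pair, and one chosen bit of every other pair, to 0. The negative points of each cell are covered by $N$ terms. So $\neg f$ has a DNF with at most $p^2(r+N)\le S^2$ terms.

*The basis.* On $D_j$, the function $f$ is monotone in the free variables. Indeed, raising a row bit of a positive point leaves some pair equal to 11, and each $\varphi_{ij}$ is monotone. Let $a_j$ be the least point of $D_j$. Then $[a_j,z]$ is negative for every negative $z\in D_j$. So the $p$ points $a_j$ form a monotone basis, whatever the functions $\varphi_{ij}$ are.

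Finally, $n=3r+pm\le S$. □

**Theorem 3.** *Assume non-uniform ETH. Let $\epsilon>0$ and $1\le\gamma<3/2$. No randomized learner for $\mathrm{Basis}_S$ uses $O(S^{2-\epsilon})$ equivalence queries and time $2^{O((\log S)^\gamma)}$.*

**Proof:** Suppose there is such a learner, and assume without loss of generality that $\epsilon<1$. For large $\ell$, take $m$ and $N$ from Lemma 2. Let $p$ be the least power of two that is at least $N^{4/\epsilon}$.

Lemma 4 gives a packing with $M=p^2$ cells and $S\le p^{1+\epsilon/2}$. The learner uses $O(p^{2-\epsilon^2/2})$ equivalence queries, which is at most $M/8$ for large $\ell$.

Since $\log S=O(\ell^{2/3}\log\ell)$, Lemma 3 yields circuits for $U_\ell$ of size $2^{O(\ell^{2\gamma/3}\log^\gamma\ell)}$. As $2\gamma/3<1$, this contradicts Lemma 1. □

Given a basis of size $d$, Bshouty's algorithm [Bsh95] learns an $s$-term DNF in polynomial time with $O(sd)$ equivalence queries. So the exponent 2 in Theorem 3 is the best possible. With unlimited time, Theorems 1 and 2 give $\Theta(S)$.

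## 7 CDNF Formulas

In Section 6 the cells share terms, but each cell has its own clauses. For CDNF they must share both.

These two demands pull against each other. Cells that share a term need one another's blocks to be set to ones, while cells that share a clause need them set to zeros. We reconcile the demands by using the fact that two points of a plane lie on at most one common line.

### 7.1 The Definition of the Target Class

Let $p=2^r$ with $r\ge1$. We use the $p^2$ points and the $p^2$ non-vertical lines of the plane $\mathbb F_p^2$. For a point $u$ and a slope $a$, let $L(u,a)$ be the line through $u$ with slope $a$.

An input has three parts:

- an address $(g,u,a)\in\mathbb F_p\times\mathbb F_p^2\times\mathbb F_p$, written with $4r$ bits, whose components we call the *layer*, the *point* and the *slope*;
- a bit $e_L$ for each line $L$;
- a block $X_{v,b}$ of $m$ variables for each point $v$ and each slope $b$.

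An input with address $(g,u,a)$ is *valid* if both of the following hold.

- **(V1)** For every line $L$, we have $e_L=1$ if and only if $u\in L$.
- **(V2)** For every point $v\neq u$ and every slope $b$, each variable of $X_{v,b}$ equals $1-e_{L(v,b)}$.

The valid inputs with point $u$ form a subcube, whose term we call $V_u$. This term leaves free the layer, the slope and the $p$ blocks $X_{u,b}$.

Given a function $\varphi_{g,u,a}$ for each address, define $f$ by the first rule that applies.

1. If the input is not valid, then $f=0$.
2. If some block $X_{u,b}$ with $b\ne a$ contains a 0, then $f=1$.
3. Otherwise $f=\varphi_{g,u,a}(X_{u,a})$.

The inputs that reach rule 3 form $p^4$ disjoint cells, one for each address.

### 7.2 The Number of Terms and Clauses

Cells with the same layer and point will share terms. Cells with the same layer and line will share clauses.

**Lemma 5.** *Let $m\le N$. The construction above is a packing with parameters $(p^4,m,N)$ into $\mathrm{CDNF}_S$, where $S=8rNp^3$.*

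**Proof:** We have $n=4r+p^2+p^3m\le S$. Write $P^k_{g,u,a}$ and $Q^k_{g,u,a}$ for the terms of $\varphi_{g,u,a}$ in (1).

*A DNF for $f$.* The inputs governed by rule 2 are covered by $p^3mr$ terms. Each consists of $V_u$, the negation of one variable of a block $X_{u,b}$, and one literal saying that the slope differs from $b$ in a given bit.

For every layer $g$, point $u$ and $k\le N$, add the term

$$[\text{layer}=g]\ \wedge\ V_u\ \wedge\ \bigwedge_{b\in\mathbb F_p}P^k_{g,u,b}(X_{u,b}). \tag{2}$$

An input satisfying (2) is valid. Either it falls under rule 2, or it lies in a cell $(g,u,a)$ and satisfies $P^k_{g,u,a}$. In both cases it is positive.

Conversely, a positive input in cell $(g,u,a)$ satisfies some $P^k_{g,u,a}$. Its blocks $X_{u,b}$ with $b\ne a$ are all ones, so it satisfies (2). Thus $f$ has a DNF with at most $p^3(mr+N)\le S$ terms.

*Terms of $\neg f$ for invalid inputs.* Fix a line $L$. The condition "$u\in L$ and $e_L=0$" is expressed by $p$ terms. The condition "$u\notin L$ and $e_L=1$" is expressed by at most $2rp$ terms. To see this, take the shortest prefix of the encoding of $u$ that is not a prefix of the encoding of any point of $L$. It arises from a prefix of one of those $p$ encodings by flipping the last bit. So the violations of (V1) are covered by at most $(2r+1)p^3$ terms.

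A violation of (V2) is specified by a variable of some block $X_{v,b}$, a value taken by both that variable and $e_{L(v,b)}$, and a bit position in which $u$ differs from $v$. This gives $4rmp^3$ terms.

*Terms of $\neg f$ for the cells.* For every layer $g$, every line $L$ and every $k\le N$, let $a$ be the slope of $L$ and add the term

$$[\text{layer}=g]\wedge[\text{slope}=a]\wedge e_L\wedge\bigwedge_{v\in L}\Bigl(Q^k_{g,v,a}(X_{v,a})\wedge\bigwedge_{b\ne a}[X_{v,b}=1^m]\Bigr). \tag{3}$$

We first check that (3) implies $\neg f$. An invalid input is negative by rule 1. If a valid input with point $u$ satisfies (3), then $u\in L$ by (V1). The factor with $v=u$ then shows that rule 2 does not apply and that $\varphi_{g,u,a}(X_{u,a})=0$. So the input is negative.

We next check that these terms cover the negative inputs in the cells. Take such an input in cell $(g,u,a)$. Choose $k$ so that it satisfies $Q^k_{g,u,a}$, and let $L=L(u,a)$. The input satisfies the first three conjuncts of (3), and also the factor with $v=u$.

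Let $v\ne u$ be another point of $L$.

- The line $L(v,a)$ is $L$, which contains $u$. By validity, $X_{v,a}$ is all zeros, so it satisfies $Q^k_{g,v,a}$.
- For $b\neq a$, the line $L(v,b)$ meets $L$ only in $v$, so it does not contain $u$. By validity, $X_{v,b}$ is all ones.

Hence the input satisfies (3).

There are $p^3N$ terms of the form (3). Altogether, $\neg f$ has a DNF with at most $p^3(2r+1+4rm+N)\le S$ terms. □

### 7.3 Lower Bound on the Number of Equivalence Queries

**Theorem 4.** *Assume non-uniform ETH. Let $\epsilon>0$ and $1\le\gamma<3/2$. No randomized learner for $\mathrm{CDNF}_S$ uses $O(S^{4/3-\epsilon})$ equivalence queries and time $2^{O((\log S)^\gamma)}$.*

**Proof:** Suppose there is such a learner, and assume without loss of generality that $\epsilon<1$. For large $\ell$, take $m$ and $N$ from Lemma 2. Let $p$ be the least power of two that is at least $N^{1/\epsilon}$.

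Lemma 5 gives a packing with $M=p^4$ cells and $S=8rNp^3\le p^{3+2\epsilon}$. Since

$$(3+2\epsilon)(4/3-\epsilon)\le 4-\epsilon/3,$$

the learner uses $O(p^{4-\epsilon/3})$ equivalence queries. This is at most $M/8$ for large $\ell$.

Again $\log S=O(\ell^{2/3}\log\ell)$. So Lemma 3 yields circuits for $U_\ell$ of size $2^{O(\ell^{2\gamma/3}\log^\gamma\ell)}$, which contradicts Lemma 1. □

Taking $\gamma=1$ and comparing with Theorem 1 gives the separation.

**Corollary 5.** *The class $\mathrm{CDNF}_S$ can be learned with $2S+1$ equivalence queries and polynomially many membership queries. Under non-uniform ETH, no polynomial time learner comes within a factor $O(S^{1/3-\epsilon})$ of this number, for any $\epsilon>0$.*

## 8 Concluding Remarks

Under non-uniform ETH, the agreement between efficient and unrestricted learners seen in [BGHM93] does not extend to the classes of the monotone theory. For $\mathrm{Basis}_S$, restricting the learner to polynomial time essentially squares the number of mistakes.

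For $\mathrm{CDNF}_S$ we have not determined the polynomial time exponent. Under the same assumption it lies between $4/3$ and $2$. A packing with more cells would raise the lower bound directly, through Lemma 3.

We also do not know whether the uniform version of ETH suffices, since the proof of Lemma 3 uses solved instances as advice. Finally, our targets are not Horn sentences, so these results do not answer the question about that class raised in [BGHM93].
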